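# A COUNTING PROOF FOR THE INVERTIBILITY OF RECTIFIER LINEAR TRANSFORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, An, Liu and Li showed that the equation $\max(0,x)=Ax+b$ has exactly one solution for every $b$ when $AA^T-\frac12(A+A^T)$ is positive definite. This paper gives a short, self-contained proof in which existence follows from uniqueness by the pigeonhole principle. The proof uses no fixed-point theorem, singular values or limits, and is valid over any ordered field. The same argument shows that a residual rectifier unit with weight matrix $W$ is invertible when $2I+W+W^T$ is positive definite.

*2020 Mathematics Subject Classification.* Primary: 68T07; Secondary: 90C33.

*Key words and phrases.* Rectifier linear transforms, invertible residual networks, absolute value equations, pigeonhole principle.

## 1. Introduction

A rectifier erases the negative components of its input, so a hidden layer that contains one can lose information. Behrmann et al. [3] prevent this loss in a residual unit by making the residual branch a contraction. Wang, An, Liu and Li [11] obtain a weaker requirement by studying the equation $\max(0,x)=Ax+b$. Their main result, Theorem 1 below, gives a matrix inequality under which this equation is uniquely solvable. They prove uniqueness with a distance inequality from [1], and existence follows from their fixed-point iteration.

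In this paper, we replace the iteration by a count. The equation belongs to a family of $2^n$ nonlinear equations, each of which has at most one solution. We match these one-to-one with $2^n$ nonsingular linear systems so that matched equations share a solution. Every member of the family is therefore solvable.

The paper provides i) a proof of both existence and uniqueness under the unchanged hypothesis of [11], using only elementary linear algebra and the pigeonhole principle; and ii) by the same argument, a corrected form of the corollary of [11] on residual units. The contribution is the proof, since the solvability statements themselves follow from known results.

**Related work:** A standard substitution turns the rectifier equation into an absolute value equation; see [7], and [5] for a survey. Theorem 1 then becomes the singular value criterion of Mangasarian and Meyer [6], who derived it from linear complementarity theory. The simplest earlier proof known to us combines this substitution with the contraction principle, which is applied to the rectifier equation under a different hypothesis in [2, Proposition 1]. Indexing equations by signs, and reducing uniqueness to the nonsingularity of a family of matrices, are established devices; see Rohn [8] and Wu and Shen [12].

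The closest antecedent of our count is the theory of unique sink orientations. Stickney and Watson [9] associate an orientation of the cube with a P-matrix complementarity problem. Szabó and Welzl [10] show that the outmap of a unique sink orientation is a bijection; see also [4, Sections 1.3 and 1.4]. Our map on signs is a version of that outmap, and the idea of exploiting its injectivity comes from their work. What we add is that the injectivity follows at once from the uniqueness argument, so that none of this theory has to be set up. We are not aware of an earlier proof of Theorem 1 in this form.

**Organization.** Section 2 proves the theorem and reads a finite inverse algorithm from the proof. Section 3 treats residual units. Section 4 compares the proof with earlier ones, and Section 5 is a short conclusion.

## 2. Nonsingularity of rectifier linear transform

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we seek $x\in\mathbb R^n$ with

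$$\max(0,x)=Ax+b. \tag{1}$$

Maxima and absolute values of vectors are taken entrywise, and $\|v\|^2=v^Tv$. For symmetric matrices, $P<Q$ means that $Q-P$ is positive definite.

Let $\Sigma$ be the set of the $2^n$ diagonal matrices with diagonal entries $\pm1$. For a vector $x$, let $J_x\in\Sigma$ have $i$th diagonal entry $1$ if $x_i\ge0$ and $-1$ otherwise. Thus $x=J_x|x|$ and $J_x^2=I$.

**Theorem 1** ([11]). *Suppose that*

$$\tfrac12(A+A^T)<AA^T. \tag{2}$$

*Then, for every $b\in\mathbb R^n$, Eq. (1) has exactly one solution.*

For $n=1$, condition (2) says that $A$ lies outside $[0,1]$, the range of the difference quotients of the rectifier. The proof begins with a matrix version of this observation.

**Proof.** Put $B=2A-I$. Since $2\max(0,x)=x+|x|$, Eq. (1) is the case $E=I$ of

$$E|x|=Bx+2b,\qquad E\in\Sigma. \tag{3}$$

Condition (2) says that $BB^T>I$. If $D$ is diagonal with entries in $[-1,1]$, then $\|B^Tv\|^2>\|v\|^2\ge\|Dv\|^2$ for all $v\ne0$. Hence $(B-D)^Tv\neq0$, and

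$$B-D\ \text{ is nonsingular.} \tag{4}$$

*Uniqueness.* Let $x$ and $y$ solve (3) with the same $E$. Since $\big||x_i|-|y_i|\big|\le|x_i-y_i|$ for each $i$, there is a $D$ as above with

$$B(x-y)=E(|x|-|y|)=D(x-y).$$

By (4), $x=y$.

*Existence.* For each $S\in\Sigma$, the linear system $Sx=Bx+2b$ has exactly one solution $x$, by (4). Since $x=J_x|x|$, this $x$ solves (3) with $E=SJ_x$. By uniqueness, $E$ determines $x$, and therefore also $S=EJ_x$. The map $S\mapsto E$ from the finite set $\Sigma$ to itself is thus injective, so it takes the value $I$. The corresponding $x$ solves (1). $\square$

### 2.1. A finite inverse algorithm

Under condition (2), the map $S\mapsto E$ is a permutation of $\Sigma$. The preimage of $I$ can therefore be found by following the cycle through $I$:

1) Set $S_0=I$;

2) for $k=0,1,\dots$, compute

$$x^{(k)}=2(S_k-B)^{-1}b,\qquad S_{k+1}=S_kJ_{x^{(k)}}, \tag{5}$$

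and return $x^{(k)}$ as soon as $S_{k+1}=I$.

The cycle has length at most $2^n$, so the exact solution is returned after at most $2^n$ linear solves. For example, take

$$A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad b=\begin{bmatrix}3\\1\end{bmatrix}.$$

Condition (2) reads $I<2I$, and the steps are as follows.

| $k$ | diagonal of $S_k$ | $x^{(k)}$ | diagonal of $S_{k+1}$ |
|---|---|---|---|
| 0 | $(+,+)$ | $(1,-3)$ | $(+,-)$ |
| 1 | $(+,-)$ | $(-2,-3)$ | $(-,+)$ |
| 2 | $(-,+)$ | $(1,-4)$ | $(-,-)$ |
| 3 | $(-,-)$ | $(-1,-2)$ | $(+,+)$ |

Each sign pattern occurs once in the last column, and both sides of (1) vanish at $x^{(3)}$. The algorithm illustrates the proof and is not intended for large layers.

## 3. Invertibility of residual units

Let $W\in\mathbb R^{n\times n}$. Recovering the input $x$ of a residual unit from its output $c$ amounts to solving

$$x+\max(0,Wx+b)=c. \tag{6}$$

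The maps $x\mapsto z=Wx+b$ and $z\mapsto x=c-\max(0,z)$ are mutually inverse bijections between the solutions of (6) and those of $z+W\max(0,z)=Wc+b$. With $C=2I+W$ and $d=2(Wc+b)$, the latter equation is the case $E=I$ of

$$Cz+WE|z|=d,\qquad E\in\Sigma. \tag{7}$$

Suppose that $-(W+W^T)<2I$. Then $CC^T-WW^T=4I+2(W+W^T)$ is positive definite. For $D$ diagonal with entries in $[-1,1]$ and $v\ne0$, it follows that

$$\|C^Tv\|^2>\|W^Tv\|^2\ge\|DW^Tv\|^2,$$

so $C+WD$ is nonsingular.

Two solutions $z,z'$ of (7) with the same $E$ satisfy $(C+WD)(z-z')=0$ for some such $D$, and hence coincide. For each $S\in\Sigma$, the solution of $(C+WS)z=d$ solves (7) with $E=SJ_z$. As before, $E$ determines $z$ and then $S$, so the map $S\mapsto E$ is injective and takes the value $I$. This proves the following.

**Corollary 2.** *If $-(W+W^T)<2I$, then for every $b$ the residual unit $x\mapsto x+\max(0,Wx+b)$ is a bijection of $\mathbb R^n$.*

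This statement also follows from the general criterion of [12]. Corollary 2 of [11] assumes that $W$ is nonsingular and allows the non-strict inequality $-(W+W^T)\le2I$. The first assumption is not needed above, but strictness cannot be dropped. Indeed, $W=-I$ and $b=0$ satisfy the assumptions stated in [11], while the unit is $x+\max(0,-x)=\max(0,x)$, which is not injective.

## 4. Comparison to earlier proofs

**The proof in [11].** There, Eq. (1) is stacked with its counterpart for $\max(0,-x)$, and Proposition 8 of [1] gives uniqueness. A solution is obtained as the limit of an iteration built from the pseudo-inverse of a $2n\times n$ matrix. Section 2 needs none of these constructions.

**The contraction proof.** Here one shows that $x\mapsto B^{-1}(|x|-2b)$ is a contraction. Like our proof, this uses the nonsingularity of $B$ and the inequality $\big||s|-|t|\big|\le|s-t|$. It also needs three further facts:

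1) a matrix and its transpose have the same operator norm, since (2) concerns $B^T$ and the iteration concerns $B$;

2) the strict inequality (2) yields a uniform contraction factor below $1$, usually by compactness or the spectral theorem;

3) a contraction has a fixed point, by a geometric series estimate and the completeness of $\mathbb R^n$.

If these facts are quoted, the contraction proof is also only a few lines long, and it has the advantage of giving a convergence rate. Our proof is simpler in what it rests on: it replaces all three by the fact that an injective map of a finite set to itself is onto. No analysis is concealed in this replacement. Section 2 holds word for word over any ordered field, whereas the contraction principle already fails over $\mathbb Q$, for example for $t\mapsto1/(2+|t|)$.

**The complementarity proofs.** The route of [6] converts the equation into a linear complementarity problem and invokes a solvability theorem for that problem. Such theorems can be proved by finite methods, but the conversion and the verification of the matrix class are then additional steps. The cube orientation of [9] is also usually defined for nondegenerate data. In Section 2, statement (4) is the only property of $B$ that is used. Zero coordinates need no separate treatment, because $x=J_x|x|$ and $J_x^2=I$ hold for every $x$.

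## 5. Conclusion

Under condition (2), the unique solvability of the rectifier linear equation follows from one nonsingularity statement and a count of signs. The uniqueness argument applies to $2^n$ equations at once, and the pigeonhole principle then gives a solution to each of them. The same reasoning inverts every residual rectifier unit with $-(W+W^T)<2I$.
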